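# A short proof of a corrected convergence theorem for the two-step Newton method under the γ- and center-γ conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of [1] asserts that the two-step Newton method converges in a Banach space under a γ-condition, a center-γ₀ condition and a polynomial criterion on the initial residual β. As printed it is false: its hypotheses allow an equation with no solution, its error bound has a wrong index, and its uniqueness ball can be too large. We correct the last two points and prove the theorem, by one short induction along a polygon, whenever the majorizing sequence in its statement is defined and increasing. With a refined sequence we also prove convergence under the original criterion when γ₀β ≤ 0.1695, which is automatic for γ₀/γ ≤ 0.9. The constant 0.1695 cannot be raised to 0.1716.

## 1. Introduction

Throughout, $X$ and $Y$ are Banach spaces, $D\subseteq X$ is open and convex, and $F:D\to Y$ is twice continuously Fréchet differentiable. Open and closed balls are written $U(x,r)$ and $\overline U(x,r)$. We seek a solution $x^*$ of
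$$F(x)=0\tag{1.1}$$
by the two-step Newton method
$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(x_n)^{-1}F(y_n).\tag{1.2}$$

Semilocal theorems deduce convergence from information near $x_0$, usually through Kantorovich's majorant principle [6]. For Newton's method, Smale's α-theory [9] and its extension by the γ-condition (see Wang [10]) lead to the criterion $\alpha=\beta\gamma\le3-2\sqrt2$. Ling and Liang [7] treat (1.2) under this criterion and also obtain rates of convergence. Center conditions are used for Newton's method in [2, 3] and for two-step methods in [8].

Theorem 3.3 of [1] combines the γ-condition with a center condition of constant $\gamma_0\le\gamma$. Under a weaker criterion, (2.2) below, it claims that $x_n$ stays within $q^*$ of $x_0$ and converges to a zero $x^*$. It also claims that $x^*$ is unique within $(1-1/\sqrt2)/\gamma_0$ of $x_0$, and that $\|x_n-x^*\|\le q^*-r_n$. Here $q_0\le r_0\le q_1\le\cdots$ is a scalar sequence with limit $q^*$.

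**That statement is false.** The examples in Section 4 force three corrections.

1. The error bound must read $\|x_n-x^*\|\le q^*-q_n$. The bound $q^*-r_n$ belongs to $y_n$.
2. The center condition must hold on the ball where uniqueness is claimed.
3. Criterion (2.2) guarantees neither that $q^*$ exists nor that $F$ has a zero.

With the first two corrections, we prove all the conclusions whenever the scalar sequence is defined and increasing, as the statement in [1] presupposes. We also prove them, for a refined sequence, under (2.2) together with $\gamma_0\beta\le0.1695$. For $\gamma_0\beta>3-2\sqrt2=0.17157\ldots$ there need be no zero. We do not decide whether (2.2) suffices between these two values.

The proofs in [1, Theorem 3.3] and [7, Lemma 4.4] treat the two half-steps separately and carry five estimates through an induction. The former also needs two integral representations, one with a double integral. We merge the half-steps and join the iterates by a polygon parametrized by the majorizing sequence. Two estimates and one standard first-order identity then suffice. No convergence result is quoted.

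Several ingredients are borrowed. An invariant residual bound is central in Ferreira and Svaiter [5]. Using the center condition in the first steps, and testing convergence at a later index, are suggested in [1, Remark 3.4 and Theorem 3.5]. The convexity argument in Lemma 2.2 is a familiar device of geometric programming [4].

Section 2 defines the scalar sequences and gives explicit criteria for their convergence. Section 3 proves the theorem; the argument there uses only the definitions of Section 2. Section 4 contains the counterexamples.

## 2. Majorizing sequences

Fix $\beta>0$ and $0<\gamma_0\le\gamma$. Put $\alpha=\beta\gamma$, $\lambda=\gamma_0/\gamma$ and
$$f_0(t)=\beta-t+\frac{\gamma_0t^2}{1-\gamma_0t},\qquad f(t)=\beta-t+\frac{\gamma t^2}{1-\gamma t},$$
$$d(t)=-f_0'(t)=2-\frac1{(1-\gamma_0t)^2},\qquad R_1=\frac{1-1/\sqrt2}{\gamma_0},\qquad R_0=\min\Big\{\frac1\gamma,R_1\Big\}.$$
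On $[0,R_1)$ the function $d$ decreases and $0<d\le1$.

Given an index $k$, we always write $m$ for the largest even integer not exceeding $k$. Let $t_0=0$, $e_0=\beta$ and
$$t_{k+1}=t_k+\frac{e_k}{d(t_m)},\qquad e_{k+1}=\int_{t_k}^{t_{k+1}}\big(g_k'(t)-g_k'(t_m)\big)\,dt.\tag{2.1}$$
The *standard* sequence has $g_k=f$ for all $k$. The *refined* sequence has $g_0=g_1=f_0$ and $g_k=f$ for $k\ge2$.

A sequence is *admissible* if $t_k<R_0$ for all $k$. In that case $e_k>0$, the $t_k$ increase strictly to a limit $t^*\le R_0$, and $e_k\le t_{k+1}-t_k\to0$.

For the standard sequence, $t_{2n}=q_n$ and $t_{2n+1}=r_n$ are the numbers of [1, (2.5)]. (We use their defining formulas in terms of $f$, as the proof in [1] does. The closed form printed there for $r_{n+1}$ is not equivalent.) Admissibility says exactly that $q_0,r_0,q_1,\dots$ is defined in $[0,1/\gamma)$ and increasing, and then $q^*=t^*$.

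**Lemma 2.1.** *Let $N$ be even, with $t_0,\dots,t_N<R_0$ and $g_k=f$ for $k\ge N$. Put*
$$\varphi(t)=e_N-d(t_N)(t-t_N)+\frac{\gamma(t-t_N)^2}{(1-\gamma t_N)^2(1-\gamma t)}.$$
*If $\varphi(T)\le0$ for some $T\in(t_N,R_0]$ with $\gamma T<1$, then the sequence is admissible. In particular, the standard sequence is admissible if $\alpha\le3-2\sqrt2$.*

*Proof.* Since $\varphi''=f''\ge f_0''$ and $\varphi'(t_N)=f_0'(t_N)$, we have $\varphi'\ge-d$ on $[t_N,T]$. Suppose that $t_k<T$ and $e_k\le\varphi(t_k)$, as is true for $k=N$. For $t_k\le t\le T$,
$$\begin{aligned}\varphi(t)&=\varphi(t_k)+\varphi'(t_m)(t-t_k)+\int_{t_k}^t\big(f'(u)-f'(t_m)\big)du\\&\ge d(t_m)(t_{k+1}-t)+\int_{t_k}^t\big(f'(u)-f'(t_m)\big)du.\end{aligned}$$
Taking $t=T$ gives $t_{k+1}<T$. Taking $t=t_{k+1}$ then gives $e_{k+1}\le\varphi(t_{k+1})$, which completes the induction.

For the last assertion take $N=0$ and $T=(1-1/\sqrt2)/\gamma$. Then $\varphi=f$ and $\gamma f(T)=\alpha-(3-2\sqrt2)$. ∎

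The criterion [1, (2.11)] can be written as
$$\beta<R_0,\qquad \frac{\beta}{R_0}+\frac{\alpha}{(1-\alpha)\,d(\beta)}\le1.\tag{2.2}$$
Indeed, let $Q(t)=(1-t)(2(1-\lambda t)^2-1)$. That criterion bounds $\alpha$ by the least positive zero of
$$(1-t)Q(t)-t(1-\lambda t)^2\quad\text{or}\quad(\sqrt2-1)\big[(1-(2+\sqrt2)\lambda t)Q(t)-t(1-\lambda t)^2\big],$$
according as $R_0=1/\gamma$ or $R_0=R_1$. Set $t=\alpha$ and divide by $Q(\alpha)$. The equivalence follows because the sum in (2.2) increases from $0$ to $\infty$ as $\beta$ runs through $(0,R_0)$.

The next lemma replaces [1, Lemma 2.3], which is quoted there without proof and is false (Example 4.2).

**Lemma 2.2.** *Assume (2.2). If $\gamma_0\beta\le0.1695$, the refined sequence is admissible. This bound on $\gamma_0\beta$ holds whenever $\lambda\le0.9$.*

*Proof.* Rescale so that $\beta=1$ and $\gamma=\alpha$, and write $a=\gamma_0$. Admissibility means that $(2+\sqrt2)at_k<1$ and $\alpha t_k<1$ for all $k$. Consider the arc
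$$\Gamma:\quad\alpha=C/a^2,\qquad0.119\le a\le0.1695,\qquad C=0.00541.$$

*Reduction to two points.* The functions $1/d(t)=\sum_{j\ge0}(1-d(t))^j$ and $g_k'(t+u)-g_k'(t)$ are power series in $a,\alpha,t,u$ with nonnegative coefficients. By induction in (2.1), $e_k$, $t_{k+1}-t_k$ and $t_{k+1}$ are such series in $a,\alpha$, convergent wherever $t_0,\dots,t_k<R_0$.

Such a series is nondecreasing in both variables. Along $\Gamma$ it is convex in $a$, being a nonnegative combination of integer powers of $a$. By induction on $k$, admissibility therefore passes from the endpoints of $\Gamma$ to all of $\Gamma$, and from any pair $(a,\alpha)$ to every coordinatewise smaller pair.

*Every pair in the lemma is dominated by a point of $\Gamma$.* From (2.2) we get $\alpha+\alpha/(1-\alpha)\le1$. Hence $\alpha<0.382<C/0.119^2$, which settles $a\le0.119$. We also get
$$H(a,\alpha):=(2+\sqrt2)a+\frac{\alpha}{(1-\alpha)(2-(1-a)^{-2})}\le1.$$
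The function $H$ is again a series with nonnegative coefficients, so $h(a)=H(a,C/a^2)$ is convex. Since $h(0.1695)=1.00038\ldots$ and $h'(0.1695)=-0.039\ldots$, we have $H>1$ on $\Gamma$. Thus $\alpha<C/a^2$ when $0.119\le a\le0.1695$.

If $\lambda\le0.9$ and $a>0.1695$, then $\alpha>0.1695/0.9>C/0.1695^2$. This gives $H(a,\alpha)>h(0.1695)>1$, a contradiction, and proves the last assertion of the lemma.

*The two points.* The endpoints of $\Gamma$ are dominated by $(0.119,\,0.3821)$ and $(0.1695,\,0.1884)$. Recursion (2.1) gives $t_2=1/(1-a)$, $e_2=2a^2/((1-a)(1-2a))$ and, for $k\ge2$,
$$e_{k+1}=(t_{k+1}-t_k)\Big[\frac1{(1-\alpha t_k)(1-\alpha t_{k+1})}-\frac1{(1-\alpha t_m)^2}\Big].$$
The values, rounded to five decimals, are as follows.

| $(a,\alpha)$ | $k$ | $t_k$ | $e_k$ | $d(t_m)$ |
|---|---|---|---|---|
| (0.119, 0.3821) | 2 | 1.13507 | 0.04219 | 0.66328 |
| (0.1695, 0.1884) | 2 | 1.20409 | 0.10467 | 0.42138 |
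| | 3 | 1.45249 | 0.02677 | 0.42138 |
| | 4 | 1.51603 | 0.01616 | 0.18873 |

For the first pair, $N=2$ and $T=t_2+0.13$ give $\varphi(T)<0.0422-0.0862+0.0390<0$. For the second, $N=4$ and $T=t_4+0.17$ give $\varphi(T)<0.0162-0.0320+0.0157<0$. In both cases $T<1.7<R_0$, so Lemma 2.1 applies. ∎

## 3. Semilocal convergence

Let $x_0\in D$ and let $F'(x_0)$ be invertible. The conditions on $F$ are those of [1].

- **(H1)** $\overline U(x_0,R_0)\subseteq D$ and $\|F'(x_0)^{-1}F(x_0)\|\le\beta$.
- **(H2)** $\|F'(x_0)^{-1}F''(x)\|\le f''(\|x-x_0\|)$ on $U(x_0,R_0)$.
- **(H3)** $\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le1+f_0'(\|x-x_0\|)$ on $U(x_0,R_0)$.

**Theorem 3.1.** *Assume (H1)–(H3) and one of the following.*

*(a) The standard sequence $\{t_k\}$ is admissible, as it is when $\alpha\le3-2\sqrt2$.*

*(b) Criterion (2.2) holds, $\gamma_0\beta\le0.1695$ (automatic if $\lambda\le0.9$), and $\{t_k\}$ is the refined sequence.*

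*Then the iterates (1.2) are well defined, lie in $U(x_0,t^*)$ and converge to a zero $x^*\in\overline U(x_0,t^*)$ of $F$, with*
$$\|x_n-x^*\|\le t^*-t_{2n},\qquad\|y_n-x^*\|\le t^*-t_{2n+1}.\tag{3.1}$$
*In case (a) these bounds are $q^*-q_n$ and $q^*-r_n$. There is no other zero in $U(x_0,R_0)$. There is no other zero in $D\cap U(x_0,R_1)$ if the inequality in (H3) holds on that set.*

*Proof.* In both cases $\{t_k\}$ is admissible, and this is all we use. Replacing $F$ by $F'(x_0)^{-1}F$, we may assume $F'(x_0)=I$. With $z_{2n}=x_n$ and $z_{2n+1}=y_n$, method (1.2) becomes
$$F(z_k)+F'(z_m)(z_{k+1}-z_k)=0.\tag{3.2}$$
Let $p$ be the polygon with $p(t_j)=z_j$, affine on each $[t_j,t_{j+1}]$. We show by induction that $z_0,\dots,z_k$ exist and that
$$p\text{ is 1-Lipschitz on }[0,t_k],\qquad\|F(z_k)\|\le e_k.\tag{3.3}$$

For $k=0$ this is (H1). Assume it for $k$. Then $\|z_m-x_0\|\le t_m$, so (H3) gives $\|I-F'(z_m)\|\le1-d(t_m)<1$. By the Neumann series, $F'(z_m)$ has an inverse of norm at most $1/d(t_m)$. Hence $z_{k+1}$ exists and
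$$\|z_{k+1}-z_k\|\le e_k/d(t_m)=t_{k+1}-t_k.$$
So $p$ is 1-Lipschitz on $[0,t_{k+1}]$, and there $\|p(t)-x_0\|\le t<R_0$. It follows that
$$\|F'(p(t))-F'(z_m)\|\le g_k'(t)-g_k'(t_m)\qquad(t_m\le t\le t_{k+1}).$$
Indeed, for $g_k=f$ integrate (H2) along $p$, and for $g_k=f_0$, where $m=0$, use (H3). Now (3.2) and (2.1) give
$$\|F(z_{k+1})\|=\Big\|\int_{t_k}^{t_{k+1}}\big[F'(p(t))-F'(z_m)\big]p'(t)\,dt\Big\|\le e_{k+1},$$
which completes the induction.

By (3.3), $z_k$ converges to a point $x^*$ with $\|z_k-x^*\|\le t^*-t_k$. This is (3.1). Also $F(x^*)=0$, because $e_k\to0$.

Finally, let $z\ne x^*$ be a zero in either of the stated sets. By (H3), $\|I-F'\|<1$ on the open segment from $x^*$ to $z$. Therefore
$$\|z-x^*\|=\Big\|\int_0^1\big[I-F'(x^*+\theta(z-x^*))\big](z-x^*)\,d\theta\Big\|<\|z-x^*\|,$$
a contradiction. ∎

**Remark 3.2.** Uniqueness extends to the corresponding closed balls by Kantorovich's argument [6]. Normalize $x_0=0$ and $F'(0)=I$, and put $G(x)=x-F(x)$ and $\psi(t)=t+f_0(t)$. Then $\|G(0)\|\le\psi(0)$ and, by (H3) and continuity, $\|G'(x)\|\le\psi'(\|x\|)$ at points of $D$ in the closed ball.

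The theorem applies to the real function $f_0$ (see Section 4), so $f_0$ has a zero $\tau\in(0,R_0]$. A zero $z$ of $F$ in the closed ball satisfies $\|z\|=\|G(z)\|\le\psi(\|z\|)$. Since $f_0$ decreases strictly on $[0,R_1]$, this forces $\|z\|\le\tau$.

If $\|v\|\le s$ and $\|z-v\|\le\tau-s$, integration along segments gives $\|G(v)\|\le\psi(s)$ and $\|z-G(v)\|\le\tau-\psi(s)$. Start from $v=0$ and $s=0$. The iterates $\psi^j(0)$ increase to $\tau$, so every such $z$ equals $\lim_jG^j(0)$.

## 4. Numerical examples

Here $X=Y=\mathbb R$ and $x_0=0$. The function $F=f_0$ on $D=(-\infty,1/\gamma_0)$ satisfies (H1)–(H3) for every $\gamma\ge\gamma_0$, as its Taylor series shows.

**Example 4.1 (no solution).** Take $F=f_0$ with $\gamma_0=1$, so that
$$F(x)=\frac{2x^2-(1+\beta)x+\beta}{1-x}.$$
For $3-2\sqrt2<\beta<1$ the discriminant $(1+\beta)^2-8\beta$ is negative, and $F$ has no zero. Yet for $\beta=0.1716$ and any $\lambda\in[0.94,1]$, the sum in (2.2) is less than $0.586+0.412<1$. All hypotheses of [1, Theorem 3.3] therefore hold. For instance, $\lambda=0.99$ gives $\alpha=0.1733\ldots$, below the threshold $0.1765\ldots$ in [1, Table 1].

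**Example 4.2 (no $q^*$).** Let $\gamma=1$, $\gamma_0=0.1$ and $\beta=1/3$. The sum in (2.2) is less than $0.88$. The standard sequence has $q_1=1/2$, $r_1=0.873\ldots$ and $q_2>5$, so it leaves the domain $[0,1)$ of $f$. Thus [1, Lemma 2.3] fails even for small $\lambda$. Case (b) of Theorem 3.1 still covers these parameters.

**Example 4.3 (the error bound).** Take $F=f$ with $\gamma_0=\gamma=1$ and $\beta=0.1$. Then (2.2) holds, and $e_k=f(t_k)$ and $z_k=t_k$ by induction. Hence $|x_n-x^*|=q^*-q_n>q^*-r_n$ for every $n$. The printed bound fails, while (3.1) holds with equality.

**Example 4.4 (the uniqueness ball).** Let $\gamma=1$ and $\gamma_0=\beta=0.1$, so that $R_0=1$ and $R_1>2.9$. Take any smooth $F$ on $\mathbb R$ that equals $x-0.1$ on $[-1,1]$ and vanishes at $2$. Then (H1)–(H3) and (2.2) hold, but $F$ has at least two zeros in $U(0,R_1)$.

## 5. Conclusion

One induction along the polygon of iterates proves Theorem 3.3 of [1], with its error bound and uniqueness clause corrected, whenever its majorizing sequence is admissible. The criterion of [1] does ensure convergence when $\gamma_0\beta\le0.1695$, and hence for all $\gamma_0/\gamma\le0.9$. It is insufficient for every ratio $\gamma_0/\gamma\in[0.94,1]$. Whether it suffices throughout $0.1695<\gamma_0\beta\le3-2\sqrt2$ is not settled here.
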